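\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Qp}{\mathbb{Q}_{\geq 0}}
\newcommand{\Prot}{\mathtt{Pr}}
\newcommand{\Reach}{\textsc{Reach}}
\newcommand{\Synchro}{\textsc{Synchro}}
\newcommand{\Ptime}{\textsc{Ptime}}
\newcommand{\inc}{\mathtt{inc}}
\newcommand{\dec}{\mathtt{dec}}
\newcommand{\zero}{\mathtt{zero}}
\newcommand{\dip}{\mathsf{dip}}
\newcommand{\barr}{\mathsf{bar}}
\newcommand{\pad}{\mathit{pad}}
\newcommand{\enc}{\mathit{enc}}
\newcommand{\wt}{\mathit{wt}}
\newcommand{\supp}{\mathit{supp}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}
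\newcommand{\one}{\mathbf{1}}
\newcommand{\runit}{\mathsf{unit}}
\newcommand{\rfresh}{\mathsf{fresh}}
\newcommand{\rspent}{\mathsf{spent}}

\title{The Decidability Frontier for Parameterized Networks\\ with Shared Counters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider leaderless networks of arbitrarily many identical finite-state processes. They share counters that start at $0$, and in one step a process may increment a counter, decrement it, or test it for zero. Roupin and Sangnier proved that it is undecidable whether some process can reach a given state (reachability), and whether all processes can (synchronization). Their proof needs unboundedly many counters, and they left open the case of a fixed number. We find the exact threshold for both problems. Reachability is undecidable with three counters, and synchronization is undecidable with two. On the other hand, with any number of untested counters, reachability is \Ptime-complete when at most two counters are tested for zero, and synchronization is \Ptime-complete when at most one is.
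\end{abstract}

\section{Introduction}

\textit{Networks without a leader.} Parameterized verification asks whether a protocol behaves correctly however many processes run it. Since the work of German and Sistla on rendez-vous communication \cite{GS92}, it is known that this question can become much easier when all processes are identical. No process can then be singled out, an execution can be replayed with every process duplicated, and linear programming often gives polynomial time algorithms, see also \cite{BER21}.

\textit{Sharing counters.} Roupin and Sangnier \cite{RS26} recently introduced leaderless networks whose processes communicate through shared counters, all initially $0$. They study two problems. In \Reach, one asks whether, for some size of the network, at least one process can get to the final state. In \Synchro, all processes have to get there. They prove that both problems are undecidable, and that both are in \Ptime{} if there is only one counter or if there is no zero-test. Their undecidability proof simulates a Minsky machine with $m$ edges using $m+4$ counters: each edge has its own counter, with which the processes agree to take that edge. They leave open whether a fixed number of counters is enough \cite[Remark 5]{RS26}. In particular, their results do not decide the status of protocols with two counters and zero-tests, and we know of no later work that does.

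\textit{Our contributions.} We answer this question and determine the least number of counters for each problem. Call a counter \emph{tested} if the protocol has a zero-test on it. We prove the following, as summarized in Table~\ref{tab}.
\begin{itemize}
\item \Reach{} is undecidable for protocols with three counters. It is \Ptime-complete for protocols with at most two tested counters and any number of other counters.
\item \Synchro{} is undecidable for protocols with two counters. It is \Ptime-complete for protocols with at most one tested counter and any number of other counters.
\end{itemize}
Hence the two problems have different thresholds. For two counters, \Reach{} is tractable in a network of unknown size, although it is undecidable for a single process \cite{Min67}. Each of our decidable classes contains both decidable classes of \cite{RS26}.

\begin{table}[htbp]
\centering
\begin{tabular}{||c|c|c||}
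\hline
Tested counters & \Reach & \Synchro\\
\hline\hline
At most one & \Ptime-complete [Thm.~\ref{thm:reach-p}] & \Ptime-complete [Thm.~\ref{thm:synchro-p}]\\
\hline
Two & \Ptime-complete [Thm.~\ref{thm:reach-p}] & Undecidable [Thm.~\ref{thm:two}]\\
\hline
Three or more & Undecidable [Thm.~\ref{thm:three}] & Undecidable [Thm.~\ref{thm:two}]\\
\hline
\end{tabular}
\caption{The classification. In the \Ptime-complete cases the number of untested counters is part of the input. The undecidability proofs use no untested counter.}
\label{tab}
\end{table}

The thresholds come from the order in which zero-tests occur. With three counters, this order can carry information, which lets the processes agree on the next instruction of a machine. With two counters, the blocks of tests can only alternate, and two runs with the same number of blocks can be added together. For \Reach, we turn this into a linear bound on the number of blocks, by a dimension argument. For \Synchro, it is an obstacle to simulating a machine, because the sum of two different computations is again a run. We overcome it by having the network guess a solution of a linear relaxation of the machine, together with a dual solution which certifies that the relaxation was exact.

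\textit{Link with Petri nets and linear equations.} Counting the processes in each state turns a protocol into a Petri net with inhibitor arcs. With one tested counter, decidability, but not our complexity bound, thus follows from Reinhardt's theorem \cite{Rei08}. With two tested places, Petri nets simulate Minsky machines. Our algorithms use the continuous semantics of Petri nets instead, as is done for rendez-vous networks in \cite{BER21}. Section~\ref{sec:rational} adapts the characterization of continuous reachability of Fraca and Haddad \cite{FH15} and its logical form due to Blondin and Haase \cite{BH17}. The latter paper also proves undecidability for continuous counters with zero-tests, in a model with a global control state, which our networks lack. Finally, the linear systems of Section~\ref{sec:two} are related to linear equations over $\nat[X]$. Systems of such equations are undecidable \cite{Nar96}, whereas a homogeneous equation is decidable \cite{Don23}. Our solutions are closed under scaling, so we cannot exploit integrality, and we give a direct proof of what we need.

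\section{Networks with shared counters}

\subsection{Preliminaries}

For integers $i,j$, let $[i,j]=\{i,\ldots,j\}$. The $i$-th entry of a vector or a word $v$ is $v[i]$. Inequalities and maxima of vectors are taken entrywise. We write $u\cdot v$ for the scalar product, $\|v\|$ for the maximum norm, and $\supp(v)$ for the set of indices of nonzero entries. The vector $\one$ has all entries equal to $1$, and $\one_i$ is the $i$-th unit vector. Relations are composed from left to right: $u\,(RS)\,w$ if $u\,R\,v$ and $v\,S\,w$ for some $v$. The reflexive and transitive closure of $R$ is $R^*$. Regular languages are given by finite automata.

\subsection{Counter protocols}

We use the model of \cite{RS26} without change.

\begin{definition}[Counter protocol]
A \emph{counter protocol} $\Prot=(Q,k,q_{in},q_f,E)$ consists of a finite set $Q$ of states, a number $k\geq1$ of counters, two distinct states $q_{in}$ and $q_f$, and a set $E$ of edges $(q,a,q')$. Here $q,q'\in Q$, and the \emph{action} $a$ is $\tau$, $\inc(c)$, $\dec(c)$ or $\zero(c)$ with $c\in[1,k]$. Counter $c$ is \emph{tested} if some edge has action $\zero(c)$.
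\end{definition}

A \emph{configuration} with $n\geq1$ processes is an element of $Q^n\times\nat^k$. It is \emph{initial} if every process is in $q_{in}$ and every counter is $0$. In a \emph{step}, one process in some state $q$ takes an edge $(q,a,q')$ and moves to $q'$. The action $\inc(c)$ adds $1$ to counter $c$. The action $\dec(c)$ requires this counter to be positive and subtracts $1$. The action $\zero(c)$ requires it to be $0$. Neither $\zero(c)$ nor $\tau$ changes a counter. A \emph{run} is a finite sequence of consecutive steps.

\subsection{Verification problems and known results}

The state $q_f$ is \emph{existentially reachable} if a run leads from some initial configuration to a configuration with at least one process in $q_f$. It is \emph{universally reachable} if a run leads from some initial configuration to one with all processes in $q_f$. The final values of the counters do not matter. Given a protocol, \Reach{} asks whether $q_f$ is existentially reachable, and \Synchro{} asks whether it is universally reachable.

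A \emph{Minsky machine} has two registers over $\nat$ and labels $1,\ldots,h$, with $h\geq2$. No edge leaves $h$. From each label $\ell<h$ there is, for some register $i$, either one edge $(\ell,\inc(i),\ell')$, or two edges $(\ell,\zero(i),\ell')$ and $(\ell,\dec(i),\ell'')$. The machine is thus deterministic. It starts at label $1$ with both registers $0$, and it \emph{halts} if it reaches $h$. By appending two loops that empty the registers, we always assume that it can halt only with both registers $0$.

\begin{theorem}\label{thm:known}
\begin{enumerate}
\item It is undecidable whether a Minsky machine halts \cite{Min67}.
\item \Reach{} is \Ptime-hard for protocols without tested counters \cite[Theorem 7]{RS26}.
\end{enumerate}
\end{theorem}

The second item also holds for \Synchro, by a reduction noted in \cite{RS26}. Add a counter $c$, a loop $(q_f,\inc(c),q_f)$, and an edge $(q,\dec(c),q_f)$ for each $q\neq q_f$. The new edges cannot be used until a first process is in $q_f$, and they then bring all the others there.

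\section{Undecidability with a fixed number of counters}

We describe protocols by languages. Let $K$ be a regular language of nonempty words of actions. Take a trimmed automaton for $K$ with one initial state and one final state, and view it as a protocol $\Prot(K)$; if $K$ is empty, it has no edges. In a run from an initial configuration, call a process \emph{started} once it has made a step. The actions of a started process form a prefix of a word of $K$, and they form a word of $K$ if the process is in $q_f$. Conversely, every word of $K$ labels a path from $q_{in}$ to $q_f$.

The \emph{share} of a process on counter $c$ is the number of its actions $\inc(c)$ so far, minus the number of its actions $\dec(c)$. Shares may be negative, and each counter equals the sum of the shares on it. Our basic gadget extends the decrement, test and increment pattern of \cite{RS26}. For $j\geq0$, let
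\[
\dip_c(j)=\dec(c)^j\ \zero(c)\ \inc(c)^j .
\]
A process is \emph{inside} a dip if it has executed its first action but not its last. Suppose that some processes $p$ are about to execute $\dip_c(j_p)$, and that counter $c$ has value $\sum_p j_p$. Then they can execute their dips \emph{together}: first all the decrements, then all the tests, then all the increments. This leaves the counters unchanged.

\subsection{\Reach{} with three counters}

The registers of the machine will be stored in the states of the processes. Counters $1$ and $2$ serve as a barrier, and counter $3$ checks one linear inequality between two barriers.

\subsubsection{From tables to protocols}

Let $\Delta=\{-1,0,1,\square\}$. The \emph{weight} $\wt(a)$ of an integer letter $a$ is $a$, and $\wt(\square)=1$. A \emph{table} is a nonempty finite family of words over $\Delta$ of the same length, called its rows. It is \emph{admissible} if each column either contains only $\square$, or has total weight at most $0$. It is \emph{exact} if each column either contains only $\square$, or contains no $\square$ and has total weight $0$.

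In the next lemma each process writes one row. The main difficulty is that processes may start late or stop early.

\begin{lemma}\label{lem:tables}
Given a regular language $L\subseteq\Delta^*$, one can compute a protocol with three counters such that:
\begin{enumerate}
\item if some exact table has all its rows in $L$, then $q_f$ is universally reachable;
\item if $q_f$ is existentially reachable, then there is an admissible table whose rows are prefixes of words of $L$ and which has at least one row in $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\barr=\dip_1(1)\,\dip_2(1)$. Let $\langle\square\rangle$ be the empty word, and let $\langle a\rangle=\dip_3(1-a)$ for $a\in\{-1,0,1\}$. For words over $\Delta$, define
\begin{align*}
\pad(b_1\cdots b_r)&=\square\ \square\ 0\ b_1\ 0\ b_2\ 0\cdots b_r\ 0,\\
\enc(a_1\cdots a_m)&=\inc(1)\,\inc(2)\,\inc(3)\ \barr\ \langle a_1\rangle\ \barr\ \langle a_2\rangle\ \barr\cdots\langle a_m\rangle\ \barr .
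\end{align*}
The language $\enc(\pad(L))$ is effectively regular, and we take the protocol $\Prot(\enc(\pad(L)))$.

For the first item, take an exact table with $n$ rows and pad each row. The table remains exact. Use one process per row. After the initial increments, the three counters have value $n$. The processes can then execute all their dips together, since an integer column $(a_p)_p$ satisfies $\sum_p(1-a_p)=n$.

For the second item, fix a run from an initial configuration that brings a process $p^*$ to $q_f$. For each started process $p$, choose $w_p\in\pad(L)$ such that the actions of $p$ form a prefix of $\enc(w_p)$, with equality for $p^*$.

\smallskip
\emph{The processes move in lockstep.} Shares on counters $1$ and $2$ are always $0$ or $1$. When one of these counters is tested, all shares on it are therefore $0$. This gives:
\begin{itemize}
\item[(A)] At a step $\zero(1)$, every started process is inside a $\dip_1(1)$. At a step $\zero(2)$, every process that has already executed a $\zero(1)$ is inside a $\dip_2(1)$.
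\end{itemize}
List the steps $\zero(1)$ and $\zero(2)$ of the run, and cut the list into maximal blocks of tests on the same counter. We obtain blocks $X_1,Y_1,X_2,Y_2,\ldots$, where the $X_t$ test counter $1$ and the $Y_t$ test counter $2$. Each process tests these two counters alternately, so it has at most one step in each block.

Let $Z,Z',Z''$ be consecutive blocks, and suppose that $p$ has a step in $Z$. We claim that it has one in $Z'$. By (A), just before the first step of $Z'$, the process $p$ is inside its next dip on the counter of $Z'$, and it has not yet executed the test of this dip. Just before the first step of $Z''$, it is inside a dip on the other counter. So it has executed that test in between, that is, in $Z'$.

Let $X_{T+1}$ be the block containing the last $\zero(1)$ of $p^*$. The block $Y_{T+1}$ exists, because $p^*$ then executes a $\zero(2)$. Call $p$ a \emph{participant} if its first $\zero(1)$ is in a block $X_{s_p}$ with $s_p\leq T$. By the claim, a participant has exactly one step in each of $X_{s_p},Y_{s_p},\ldots,Y_T,X_{T+1}$. For $t\in[s_p,T]$, put $a_p(t)=w_p[t-s_p+1]$. Then $p$ executes $\langle a_p(t)\rangle$ between its steps in $Y_t$ and in $X_{t+1}$. The process $p^*$ is a participant, and $T-s_{p^*}+1=|w_{p^*}|$ is odd and at least $3$.

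\smallskip
\emph{Counter $3$ checks the columns.} We show that for each $t\in[1,T]$:
\begin{itemize}
\item[(B)] Either $a_p(t)=\square$ for all participants with $s_p\leq t$, or $\sum_{p\,:\,s_p\leq t}\wt(a_p(t))\leq0$.
\end{itemize}
Suppose that $a_p(t)\neq\square$. Between its steps in $Y_t$ and $X_{t+1}$, the process $p$ leaves a $\dip_2(1)$, then executes a $\zero(3)$, then enters a $\dip_1(1)$. By (A), this $\zero(3)$ comes after all of $Y_t$ and before all of $X_{t+1}$. At that moment, each participant $p'$ with $s_{p'}\leq t$ is between its own steps in these two blocks, so its share on counter $3$ is at least $\wt(a_{p'}(t))$. Every other process has not yet executed a $\zero(1)$, so its share on counter $3$ is nonnegative. The shares sum to $0$, which proves (B).

\smallskip
\emph{No participant starts late.} Some participant has $s_p=1$, as $X_1$ is nonempty. Suppose that some participant has $s_p>1$, and let $s$ be the least such value. Let $t\geq3$ be the odd element of $\{s,s+1\}$. We have $t\leq T$. Indeed, if $s_{p^*}=1$ then $T$ is odd and $s\leq T$, and otherwise $s\leq s_{p^*}\leq T-2$. Now $a_p(t)=0$ when $s_p=1$, and $a_p(t)=\square$ when $s\leq s_p\leq t$. Both cases occur, and they cover all participants with $s_p\leq t$. This contradicts (B).

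Thus $s_p=1$ for all participants, and $T=|w_{p^*}|=2r+3$ for some $r$. The words $a_p(4)\,a_p(6)\cdots a_p(2r+2)$ are prefixes of words of $L$, and the word of $p^*$ is in $L$. By (B), they form an admissible table.
\end{proof}

\subsubsection{From machines to tables}

Let $M$ be a Minsky machine with edges $e_1,\ldots,e_m$. At each step of the simulation, each row has a \emph{role} in $\{\runit,\rfresh,1,2,\rspent\}$. The value of register $i$ will be the number of rows with role $i$ divided by the number of rows with role $\runit$.

We define an automaton whose states are the pairs $(\ell,\rho)$ of a label and a role. Its initial states are $(1,\runit)$ and $(1,\rfresh)$, and its final states are $(h,\runit)$ and $(h,\rspent)$. For each edge $e_j=(\ell,op,\ell')$ and each triple $(\rho,a,\rho')$ listed below for $op$, it has a transition from $(\ell,\rho)$ to $(\ell',\rho')$ which reads the word $0^{j-1}\,\square\,0^{m-j}\,a\,(-a)$ of length $m+2$.
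\begin{center}
\begin{tabular}{c|l}
$op$ & triples $(\rho,a,\rho')$\\
\hline
$\inc(i)$ & $(\runit,-1,\runit)$, \ $(\rfresh,1,i)$, \ and $(\rho,0,\rho)$ for $\rho\neq\runit$\\
$\dec(i)$ & $(\runit,-1,\runit)$, \ $(i,1,\rspent)$, \ and $(\rho,0,\rho)$ for $\rho\neq\runit$\\
$\zero(i)$ & $(\rho,0,\rho)$ for $\rho\neq i$
\end{tabular}
\end{center}
Let $L_M$ be the language of this automaton.

\begin{lemma}\label{lem:machine-table}
If $M$ halts, then some exact table has all its rows in $L_M$. Conversely, if the rows of an admissible table are prefixes of words of $L_M$ and one of them is in $L_M$, then $M$ halts.
\end{lemma}

\begin{proof}
Suppose that $M$ halts. Take one $\runit$ row, and one $\rfresh$ row for each increment of the computation. All rows follow the edges of the computation. At an edge $\inc(i)$, one $\rfresh$ row takes role $i$. At an edge $\dec(i)$, one row with role $i$ becomes $\rspent$. The number of rows with role $i$ is always the value of register $i$, so all these transitions exist. The registers end at $0$, so every row is accepted. The table is exact.

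For the converse, choose for each row an accepting path for a word that extends it. For one row that is in $L_M$, choose an accepting path for the row itself. The length of the table is a multiple of $m+2$, so we can truncate all these paths to this length. In an admissible table, a column with entries in $\{0,\square\}$ is constant. Hence all paths follow the same sequence of edges of $M$, and this sequence leads from $1$ to $h$. For each of these edges, the last two columns give $\sum_p a_p\leq0$ and $\sum_p(-a_p)\leq0$, so $\sum_p a_p=0$.

Let $N$ be the number of $\runit$ rows. It follows that exactly $N$ rows take role $i$ at each edge $\inc(i)$, and exactly $N$ rows leave role $i$ at each edge $\dec(i)$. The accepted row is a $\runit$ row, or it has changed role at least once. In both cases $N\geq1$. Divide the number of rows with role $i$ by $N$. The result starts at $0$, is never negative, is updated as register $i$ should be, and is $0$ at each edge $\zero(i)$. So the sequence of edges is a halting computation of $M$.
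\end{proof}

\subsubsection{Result}

Apply Lemma~\ref{lem:tables} to $L_M$. By Lemma~\ref{lem:machine-table}, the state $q_f$ is existentially reachable if and only if $M$ halts.

\begin{theorem}\label{thm:three}
\Reach{} is undecidable for protocols with three counters.
\end{theorem}

\subsection{\Synchro{} with two counters}\label{sec:two}

With two counters we no longer try to make the processes agree on a choice. We only make them satisfy linear equations, and we then show that linear equations are enough.

\subsubsection{From linear equations to protocols}

Let $L$ be a language over a finite set of integers. A nonempty finite family $(w_p)_p$ of words of $L$ is \emph{balanced} if $\sum_p w_p[j]=0$ for all $j\geq1$, where $w[j]=0$ for $j>|w|$.

In the protocol below, processes are free to start late, but they are forced to finish in the same round. For this reason they read their words backwards.

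\begin{lemma}\label{lem:balanced}
Let $L$ be a regular language of nonempty words over a finite set of integers, such that the letters of each word sum to $0$. One can compute a protocol with two counters in which $q_f$ is universally reachable if and only if $L$ has a balanced family.
\end{lemma}

\begin{proof}
Let $\kappa\geq1$ be an integer at least as large as every letter. For a word $w$ of length $m$, let
\[
\enc'(w)=\inc(1)\,\inc(2)^\kappa\ \ \dip_1(1)\,\dip_2(\kappa-w[m])\ \cdots\ \dip_1(1)\,\dip_2(\kappa-w[1]).
\]
The language $\enc'(L)$ is effectively regular, and we take the protocol $\Prot(\enc'(L))$.

Let $(w_p)_p$ be a balanced family, and let $n_j$ be the number of its words of length at least $j$. Use one process per word. Do the following for $j$ decreasing from the greatest length to $1$. First, the processes with $|w_p|=j$ execute $\inc(1)\,\inc(2)^\kappa$. The counters now have values $n_j$ and $\kappa n_j$. The $n_j$ started processes then execute $\dip_1(1)$ together. Finally they execute their dips $\dip_2(\kappa-w_p[j])$ together, which is possible since their letters $w_p[j]$ sum to $0$. At the end all processes are in $q_f$.

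Conversely, take a run from an initial configuration that brings all processes to $q_f$. Each process $p$ executes $\enc'(w_p)$ for some $w_p\in L$. The steps $\zero(1)$ cut the run into intervals. Call an interval a \emph{round} if it contains a step $\zero(2)$. Number the rounds backwards, so that round $1$ is the last one.

Shares on counter $1$ are $0$ or $1$, so at a step $\zero(1)$ every started process is inside a $\dip_1(1)$. Hence each dip on counter $2$ is executed within a single round. A process executes at most one such dip per round, because there is a $\zero(1)$ between any two of them. For a process $p$ and a round $j$, define $\sigma_p(j)$ as follows.
\begin{enumerate}
\item If $p$ executes $\dip_2(\kappa-a)$ in round $j$, then $\sigma_p(j)=a$.
\item If $p$ executes no dip on counter $2$ in round $j$, but has executed one earlier in the run, then $\sigma_p(j)=\kappa$.
\item Otherwise $\sigma_p(j)=0$.
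\end{enumerate}
Throughout round $j$, the share of $p$ on counter $2$ is at least $\sigma_p(j)$. Indeed, in the first two cases $p$ has completed its initial increments before the round, so its share is $\kappa$ outside its dips. In the third case it has never decremented counter $2$. Since the round contains a $\zero(2)$, we get
\[
\textstyle\sum_p\sigma_p(j)\leq0\qquad\text{for every round } j.
\]
Add these inequalities over all rounds. The terms of the first kind sum to $0$, because the letters of each $w_p$ do. The terms of the second kind are positive. So there is no term of the second kind, and all the inequalities are equalities. The first fact means that $p$ executes its dips on counter $2$ in rounds $|w_p|,\ldots,1$, so that $\sigma_p(j)=w_p[j]$ for every round $j$. The second fact then says that $(w_p)_p$ is balanced.
\end{proof}

A \emph{linear recurrence system} is a triple of integer matrices $A,B,C$ of the same size $r\times n$. A \emph{solution} is a sequence $(z_t)_{t\geq0}$ of vectors in $\Qp^n$, with $z_t=0$ for all large $t$, such that
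\[
Cz_0=0\qquad\text{and}\qquad Az_t+Bz_{t+1}=0\quad\text{for all }t\geq0 .
\]

\begin{lemma}\label{lem:recurrence}
Given a linear recurrence system, one can compute a protocol with two counters in which $q_f$ is universally reachable if and only if the system has a nonzero solution.
\end{lemma}

\begin{proof}
For $v\in\Z^r$, let $\overline v$ be the word $v[1]\,(-v[1])\cdots v[r]\,(-v[r])$. Write $A_i,B_i,C_i$ for the $i$-th columns of the matrices, and put
\[
\omega(0,i)=\overline{C_i}\ \overline{A_i},\qquad\qquad
\omega(t,i)=0^{2rt}\ \overline{B_i}\ \overline{A_i}\quad\text{for }t\geq1 .
\]
These words form a regular language $L$ to which Lemma~\ref{lem:balanced} applies. Consider a finite family made of $z_t[i]\in\nat$ copies of $\omega(t,i)$ for each $t$ and $i$. Its letterwise sum is
\[
\overline{Cz_0}\ \ \overline{Az_0+Bz_1}\ \ \overline{Az_1+Bz_2}\ \cdots
\]
So $L$ has a balanced family if and only if the system has a nonzero integer solution. Any solution becomes an integer solution after multiplication by a common denominator.
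\end{proof}

\subsubsection{From machines to linear equations}

We first replace the machine by a piecewise linear map. Simulations of this kind are standard, see for instance \cite{KCG94,SS95,BKNPS19}. We prove the version we need.

\begin{lemma}\label{lem:map}
Given a Minsky machine $M$, one can compute $W\in\Z^{n\times n}$ and $\xi\in\nat^n$ such that, for $f(x)=\max(0,Wx)$, the machine halts if and only if $f^T(\xi)=0$ for some $T\geq1$.
\end{lemma}

\begin{proof}
We use two groups of coordinates. The first consists of $s_\ell$ for $\ell<h$, and of $v_1,v_2$. It encodes a configuration of $M$: the $v_i$ are the registers, and $s_\ell$ is $1$ if $\ell$ is the current label and $0$ otherwise. The second group consists of copies $s'_\ell$ and $v'_i$, and of one coordinate $o_\ell$ for each edge $(\ell,\zero(i),\ell')$. For an edge $e$ leaving $\ell$, let $\varphi_e$ be the linear form $s'_\ell$ if $e$ is an increment, $o_\ell$ if $e$ is a zero-test, and $s'_\ell-o_\ell$ if $e$ is a decrement. The matrix $W$ performs the simultaneous assignments
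\begin{gather*}
s'_\ell\leftarrow s_\ell,\qquad v'_i\leftarrow v_i,\qquad o_\ell\leftarrow s_\ell-v_i\quad(\text{where $\ell$ tests register } i),\\
s_\ell\leftarrow\sum_{e\text{ enters }\ell}\varphi_e,\qquad
v_i\leftarrow v'_i+\sum_{e\text{ has action }\inc(i)}\varphi_e-\sum_{e\text{ has action }\dec(i)}\varphi_e .
\end{gather*}
Suppose that the first group of $x$ encodes a configuration and that its second group is $0$. In $f(x)$, the first group is $0$ and the second contains a copy of the configuration. Moreover $\varphi_e(f(x))$ is $1$ if $M$ takes $e$ from this configuration, and $0$ otherwise. So $f^2(x)$ encodes the next configuration, or the same one if the label is $h$, and its second group is $0$. The only configuration encoded by $0$ is label $h$ with empty registers. It remains to let $\xi$ encode the initial configuration.
\end{proof}

The equation $x_{t+1}=f(x_t)$ has the linear relaxation $x_{t+1}\geq0$, $x_{t+1}\geq Wx_t$. To make this relaxation exact, we ask that $\sum_t\beta^{-t}\,\one\cdot x_t$ be minimal, for a large $\beta$. Minimality is itself expressed by linear constraints, using a dual solution $(y_t)$. The computation below is the complementary slackness argument of linear programming \cite{Sch86}.

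\begin{lemma}\label{lem:duality}
Given $W\in\Z^{n\times n}$ and $\xi\in\nat^n$, one can compute a linear recurrence system that has a nonzero solution if and only if $f^T(\xi)=0$ for some $T\geq1$, where $f(x)=\max(0,Wx)$.
\end{lemma}

\begin{proof}
Let $\beta=4+4\sum_{i,j}|W_{ij}|$, so that $\|W^\top y\|\leq\frac\beta4\|y\|$ for all $y$. The unknowns are $x_t,y_t\in\Qp^n$ and $\mu_t,g_t\in\Qp$, all equal to $0$ for large $t$. The initial constraints are
\begin{equation}\label{eq:init}
x_0=\mu_0\,\xi,\qquad g_0=\xi\cdot y_0,
\end{equation}
and for all $t\geq0$ we require
\begin{align}
x_{t+1}&\geq Wx_t,\label{eq:primal}\\
y_t&\leq\mu_t\one+W^\top y_{t+1},\label{eq:dual}\\
\beta\mu_{t+1}&\leq\mu_t,\label{eq:decay}\\
\beta g_t&=\beta\,(\one\cdot x_t)+g_{t+1}.\label{eq:cost}
\end{align}
To obtain a linear recurrence system, let $z_t$ consist of $x_t,y_t,\mu_t,g_t$ and of nonnegative slack variables for the inequalities of index $t$, and pad the matrices with zero rows. The slack variables are linear functions of the other unknowns of indices $t$ and $t+1$. So they vanish for large $t$, and they all vanish if the other unknowns do. We can therefore reason on (\ref{eq:init})--(\ref{eq:cost}) directly.

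For sequences $(x_t)$ and $(y_t)$ that vanish for large $t$, put $a_t=\beta^{-t}\one+W^\top y_{t+1}-y_t$. Expanding the products gives the identity
\begin{equation}\label{eq:gap}
\sum_{t\geq0}a_t\cdot x_t+\sum_{t\geq0}y_{t+1}\cdot(x_{t+1}-Wx_t)
=\sum_{t\geq0}\beta^{-t}\,(\one\cdot x_t)-y_0\cdot x_0 .
\end{equation}

Suppose first that we have a nonzero solution. By (\ref{eq:decay}), $\mu_t\leq\mu_0\beta^{-t}$. By (\ref{eq:cost}), and since $g_t=0$ for large $t$, we have $g_0=\sum_t\beta^{-t}(\one\cdot x_t)$. We claim that $\|y_t\|\leq2\mu_0\beta^{-t}$ for all $t$. This holds for large $t$. If it holds for $t+1$, then $\|W^\top y_{t+1}\|\leq\frac12\mu_0\beta^{-t}$, and (\ref{eq:dual}) gives it for $t$.

If $\mu_0=0$, then all $\mu_t$ and $y_t$ are $0$. Then $g_0=0$ by (\ref{eq:init}), so all $x_t$ are $0$, and all $g_t$ are $0$ by (\ref{eq:cost}). As the solution is nonzero, we have $\mu_0>0$, and we may rescale it so that $\mu_0=1$. Now $x_0=\xi$, and the right side of (\ref{eq:gap}) is $g_0-\xi\cdot y_0=0$. We have $a_t\geq0$ by (\ref{eq:dual}), and $x_{t+1}-Wx_t\geq0$ by (\ref{eq:primal}). So each product of entries on the left side of (\ref{eq:gap}) is nonnegative, and hence is $0$. Moreover,
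\[
a_t+y_t=\beta^{-t}\one+W^\top y_{t+1}\geq\tfrac12\beta^{-t}\one .
\]
If $x_{t+1}[i]>0$, then $a_{t+1}[i]=0$, so $y_{t+1}[i]>0$, and so $x_{t+1}[i]=(Wx_t)[i]$. Together with $x_{t+1}\geq\max(0,Wx_t)$, this shows that $x_{t+1}=f(x_t)$. Thus $f^T(\xi)=x_T=0$ for large $T$.

Conversely, suppose that $f^T(\xi)=0$ with $T\geq1$. Put $x_t=f^t(\xi)$, which is $0$ for $t\geq T$, and $g_t=\sum_{s\geq t}\beta^{t-s}(\one\cdot x_s)$. For $t\geq T$, put $\mu_t=0$ and $y_t=0$. For $t=T-1,\ldots,0$, put $\mu_t=\beta^{-t}$ and
\[
y_t[i]=\begin{cases}\beta^{-t}+(W^\top y_{t+1})[i]&\text{if }x_t[i]>0,\\ 0&\text{otherwise.}\end{cases}
\]
By downward induction, $\|y_t\|\leq2\beta^{-t}$ and all entries of $\beta^{-t}\one+W^\top y_{t+1}$ lie between $\frac12\beta^{-t}$ and $\frac32\beta^{-t}$. So $y_t\geq0$ and (\ref{eq:dual}) holds. Constraints (\ref{eq:primal}), (\ref{eq:decay}), (\ref{eq:cost}) and $x_0=\mu_0\xi$ are immediate. Finally, $a_t[i]=0$ whenever $x_t[i]>0$. And $y_{t+1}[i]>0$ implies $x_{t+1}[i]>0$, hence $x_{t+1}[i]=(Wx_t)[i]$. The left side of (\ref{eq:gap}) is therefore $0$, which gives $g_0=\xi\cdot y_0$. The solution is nonzero because $\mu_0=1$.
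\end{proof}

\subsubsection{Result}

Lemmas~\ref{lem:map}, \ref{lem:duality} and~\ref{lem:recurrence}, applied in this order, turn a Minsky machine into a protocol with two counters. In this protocol, $q_f$ is universally reachable if and only if the machine halts.

\begin{theorem}\label{thm:two}
\Synchro{} is undecidable for protocols with two counters.
\end{theorem}

\section{Rational runs}\label{sec:rational}

This section provides the tools for our two algorithms. Fix a protocol $\Prot=(Q,k,q_{in},q_f,E)$. Let $D$ be the disjoint union of $Q$ and $[1,k]$, and let $d=|D|$.

\subsection{Markings}

A \emph{marking} is a vector $u\in\Qp^D$. It is \emph{initial} if $u=\lambda\one_{q_{in}}$ for some $\lambda\geq0$. For an edge $e=(q,a,q')$, let $\pre(e)$ be $\one_q+\one_c$ if $a=\dec(c)$, and $\one_q$ otherwise. Let $\post(e)$ be $\one_{q'}+\one_c$ if $a=\inc(c)$, and $\one_{q'}$ otherwise. A \emph{rational step} with edge $e$ and coefficient $\alpha\in\Qp$ leads from $u$ to $u+\alpha(\post(e)-\pre(e))$. It requires $u\geq\alpha\,\pre(e)$, and also $u[c]=0$ if $a=\zero(c)$. A \emph{rational run} is a finite sequence of consecutive rational steps.

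\begin{lemma}\label{lem:scaling}
The state $q_f$ is existentially reachable if and only if a rational run leads from an initial marking to a marking $v$ with $v[q_f]>0$. It is universally reachable if and only if this can be done with, in addition, $v[q]=0$ for all $q\in Q\setminus\{q_f\}$.
\end{lemma}

\begin{proof}
A configuration gives the marking that records the number of processes in each state and the value of each counter. A run then gives a rational run with all coefficients $1$.

Conversely, take a rational run from $\lambda\one_{q_{in}}$ to $v$ with $v[q_f]>0$. Steps preserve the sum of the entries in $Q$, so $\lambda>0$. After multiplying by a common denominator, we may assume that all markings and coefficients are integers. Start with $\lambda$ processes, and replace each step with edge $e$ and coefficient $\alpha$ by $\alpha$ distinct processes taking $e$ one after the other. This is possible because $u\geq\alpha\,\pre(e)$ and because a test changes no counter.
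\end{proof}

Let $H_0$ be the set of all markings, and let $H_c=\{u\in H_0\mid u[c]=0\}$ for a counter $c$. We write $u\,R_0\,v$ if a rational run without zero-tests leads from $u$ to $v$. For a counter $c$, we write $u\,R_c\,v$ if $u,v\in H_c$ and a rational run that tests no counter other than $c$ leads from $u$ to $v$.

A set of vectors, or a relation, is \emph{conic} if it contains $0$ and is closed under sums and under multiplication by nonnegative rationals. Compositions of conic relations are conic. The relations $R_0$ and $R_c$ are conic. Indeed, rational runs can be scaled, and if $u\,R_c\,v$ and $u'\,R_c\,v'$ then
\[
(u+u')\ R_c\ (v+u')\ R_c\ (v+v'),
\]
because adding a marking of $H_c$ to a run does not disturb its tests on $c$. The same argument applies to $R_0$.

\subsection{Describing runs that test a single counter}

A \emph{support system} is a finite set of constraints on variables ranging over $\Qp$. Each constraint is a homogeneous linear equation with integer coefficients, or an implication $x>0\Rightarrow y>0$ between two variables. The system \emph{defines} a relation if this relation is the projection of its set of solutions onto some of the variables. Support systems are a fragment of the logic of \cite{BH17}. We recall the short algorithm that solves them.

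\begin{lemma}\label{lem:lp}
Given a support system and one of its variables, one can decide in polynomial time whether this variable is positive in some solution.
\end{lemma}

\begin{proof}
By linear programming, which is in \Ptime{} \cite{Sch86}, compute the set $Z$ of variables that are $0$ in all nonnegative solutions of the equations. If there is an implication $x>0\Rightarrow y>0$ with $y\in Z$ and $x\notin Z$, add the equation $x=0$ and start again. This does not change the solutions of the system, and $Z$ grows each time. When the loop stops, take for each variable outside $Z$ a nonnegative solution of the equations in which it is positive. The sum of these solutions is positive exactly outside $Z$, so it satisfies all the implications. The answer is thus positive if and only if the given variable is not in $Z$.
\end{proof}

A run may contain any number of tests, so we need to express transitive closures. The next lemma does this by the method that Fraca and Haddad use for continuous Petri nets \cite{FH15}. A few small steps at each end of the run make the supports large, and the rest of the run is replaced by a straight line. We state it for conic relations so that it can be applied twice.

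\begin{lemma}\label{lem:star}
Let $H$ be one of $H_0,\ldots,H_k$, and let $G\subseteq H\times H$ be a conic relation containing the identity of $H$. For $u,v\in H$, we have $u\,G^*\,v$ if and only if there are $u',v',a,b\in H$ such that
\begin{gather*}
u\,G^d\,u',\qquad v'\,G^d\,v,\qquad a\,G\,b,\qquad v'-u'=b-a,\\
\supp(a)\subseteq\supp(u'),\qquad\supp(b)\subseteq\supp(v').
\end{gather*}
\end{lemma}

\begin{proof}
Let $a\,G\,b$, $w\in H$ and $\varepsilon\in\Qp$. Adding a pair of the identity to $\varepsilon(a,b)$ shows that
\begin{equation}\label{eq:small}
w\geq\varepsilon a\quad\text{implies}\quad w\ G\ \bigl(w+\varepsilon(b-a)\bigr).
\end{equation}

Suppose that $u',v',a,b$ are as in the statement. Choose an integer $N\geq1$ with $u'\geq a/N$ and $v'\geq b/N$. For $j\in[0,N]$, put $w_j=u'+\frac jN(b-a)$. These vectors lie on the segment from $u'$ to $v'$, so they are in $H$. The vector $w_j-a/N$ is affine in $j$. It is nonnegative for $j=0$, and also for $j=N-1$, where it equals $v'-b/N$. So it is nonnegative for all $j\in[0,N-1]$, and (\ref{eq:small}) gives $w_j\,G\,w_{j+1}$. Hence $u'\,G^*\,v'$, and $u\,G^*\,v$.

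Conversely, let $u=u_0\,G\,u_1\,G\cdots G\,u_m=v$. Put $U_j=\supp(u_0)\cup\cdots\cup\supp(u_j)$. We build markings $w_j\in H$ with support $U_j$, starting from $w_0=u$. If $U_j=U_{j-1}$, put $\varepsilon_j=0$. Otherwise choose a rational $0<\varepsilon_j\leq\frac12$ with $w_{j-1}\geq2\varepsilon_ju_{j-1}$, which is possible since $\supp(u_{j-1})\subseteq U_{j-1}$. In both cases let
\[
w_j=w_{j-1}+\varepsilon_j(u_j-u_{j-1}).
\]
Then $\supp(w_j)=U_j$, and $w_{j-1}\,G\,w_j$ by (\ref{eq:small}). At most $d$ of the $\varepsilon_j$ are nonzero, and $G$ is reflexive. So $u'=w_m$ satisfies $u\,G^d\,u'$ and has support $U_m$.

Apply the same construction to the inverse of $G$, starting from $v$. It gives rationals $0\leq\varepsilon'_j\leq\frac12$ such that $v'=v-\sum_j\varepsilon'_j(u_j-u_{j-1})$ satisfies $v'\,G^d\,v$ and has support $U_m$. Finally let
\[
(a,b)=\sum_{j=1}^m(1-\varepsilon_j-\varepsilon'_j)\,(u_{j-1},u_j).
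\]
This pair is in $G$, both supports are contained in $U_m$, and $b-a=v'-u'$.
\end{proof}

\begin{lemma}\label{lem:definable}
Support systems defining $R_0,R_1,\ldots,R_k$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $G$ be as in Lemma~\ref{lem:star}, and defined by a support system. By that lemma, $G^*$ is defined by $2d+1$ copies of this system and $O(d)$ further constraints. We use this fact twice.

Let $G_0$ be the set of pairs
\[
\Bigl(w+\sum_e\alpha_e\,\pre(e),\ \ w+\sum_e\alpha_e\,\post(e)\Bigr),
\]
where $w\in H_0$, $\alpha_e\in\Qp$, and $e$ ranges over the edges that are not zero-tests. This relation is conic, reflexive on $H_0$, and defined by linear equations. It contains every rational step that is not a test. It is contained in $R_0$, since the edges can be taken one after the other. Hence $R_0=G_0^*$.

For a counter $c$, let $G_c$ be the set of pairs
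\[
\Bigl(w+\sum_e\alpha_e\,\pre(e),\ \ w'+\sum_e\alpha_e\,\post(e)\Bigr),
\]
where $w,w'\in H_c$, $w\,R_0\,w'$, $\alpha_e\in\Qp$, and $e$ ranges over the edges with action $\zero(c)$. This is a conic and reflexive relation on $H_c$. It is defined by one copy of the system for $R_0$ and by linear equations. It is contained in $R_c$: first take the tests, then follow the run from $w$ to $w'$. Conversely, a run witnessing $u\,R_c\,v$ splits into tests and maximal pieces without tests. All of them start and end in $H_c$, so they belong to $G_c$. Hence $R_c=G_c^*$ on $H_c$.
\end{proof}

\section{Solving \Reach{} with two tested counters}

Suppose that $\Prot$ has at most two tested counters. After renaming counters, and adding one if needed, we may assume that $k\geq2$ and that only counters $1$ and $2$ can be tested. Put
\[
S=R_1R_0R_2R_0 .
\]
Call a relation $F$ a \emph{tail} if it is the identity of $H_0$ or the relation $R_1R_0$.

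Consider a rational run from an initial marking $u$ to a marking $v$, and group its tests into maximal blocks on the same counter. The part of the run from the first to the last test of a block on $c$ witnesses $R_c$. The part up to the next block, or up to the end, witnesses $R_0$. Since $u\in H_1$, the part of the run before the first $\zero(2)$, or the whole run if there is no such test, witnesses $R_1R_0$. Hence $u\,(S^TF)\,v$ for some $T\geq0$ and some tail $F$. Conversely, every pair in $S^TF$ is joined by a rational run.

It remains to bound $T$. We show that if $T$ is large, one application of $S$ can be saved by running additional processes alongside the given run.

\begin{lemma}\label{lem:short}
The state $q_f$ is existentially reachable if and only if there are a tail $F$, an initial marking $u$ and a marking $v$ such that $u\,(S^dF)\,v$ and $v[q_f]>0$.
\end{lemma}

\begin{proof}
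The condition is sufficient by Lemma~\ref{lem:scaling}. Suppose that $q_f$ is existentially reachable. For a tail $F$, call \emph{$T$-chain} a tuple of markings $(u_0,\ldots,u_T;v)$ such that $u_0$ is initial and
\[
u_0\ S\ u_1\ S\ \cdots\ S\ u_T\ F\ v .
\]
Call it \emph{successful} if $v[q_f]>0$. By Lemma~\ref{lem:scaling} and the decomposition above, we can fix $F$ so that a successful $T$-chain exists for some $T$. Take $T$ minimal. We use two facts.
\begin{enumerate}
\item If $u$ is initial, then $u\,S\,u$, because $u\in H_1\cap H_2$.
\item If $w\,S\,w'$, then $w\,F\,w$, because $w\in H_1$.
\end{enumerate}
By the first fact, a chain can be lengthened by repeating $u_0$. So it is enough to prove that $T\leq d$. Assume that $T>d$.

For $i\in[0,T]$, let $P_i$ be the set of markings that occur at index $i$ in some $T$-chain, successful or not. Since $S$ and $F$ are conic, so are the set of $T$-chains and each $P_i$. Hence $V_i=\{a-b\mid a,b\in P_i\}$ is a linear subspace of $\mathbb{Q}^D$. If $(u_0,\ldots,u_T;v)$ is a $T$-chain, the two facts show that $(u_0,u_0,u_1,\ldots,u_{T-1};u_{T-1})$ is one as well. So $P_i\subseteq P_{i+1}$ for all $i<T$, and
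\[
V_0\subseteq V_1\subseteq\cdots\subseteq V_T .
\]
As $T>d$, we have $V_i=V_{i+1}$ for some $i<T$.

Let now $(u_0,\ldots,u_T;v)$ be a successful $T$-chain. We have $u_{i+1}\in V_{i+1}=V_i$. So there are $T$-chains $(a_0,\ldots,a_T;a')$ and $(b_0,\ldots,b_T;b')$ with $a_i=u_{i+1}+b_i$. Put
\[
w_j=a_j\quad\text{for }0\leq j\leq i,\qquad\qquad w_j=u_{j+1}+b_j\quad\text{for }i\leq j\leq T-1 .
\]
The two definitions agree at $j=i$. The marking $w_0$ is initial, and $w_j\,S\,w_{j+1}$ for all $j<T-1$, since $S$ is conic. The second fact gives $b_{T-1}\,F\,b_{T-1}$, and so $w_{T-1}\,F\,(v+b_{T-1})$. Thus $(w_0,\ldots,w_{T-1};v+b_{T-1})$ is a successful $(T-1)$-chain, which contradicts the minimality of $T$.
\end{proof}

For each of the two tails, the relation $S^dF$ is defined by at most $4d+2$ copies of the systems of Lemma~\ref{lem:definable}. That $u$ is initial is expressed by equations. Lemma~\ref{lem:lp}, applied to the variable $v[q_f]$, then checks the condition of Lemma~\ref{lem:short} in polynomial time. The lower bound is given by Theorem~\ref{thm:known}.

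\begin{theorem}\label{thm:reach-p}
\Reach{} is \Ptime-complete for protocols with at most two tested counters and any number of untested counters.
\end{theorem}

\begin{remark}
The proof of Lemma~\ref{lem:short} adds $b_{T-1}$ to the last marking. This preserves $v[q_f]>0$, but it may leave processes outside $q_f$. This is why the argument does not apply to \Synchro, in accordance with Theorem~\ref{thm:two}.
\end{remark}

\section{Solving \Synchro{} with one tested counter}

Suppose now that only counter $1$ can be tested. Initial markings lie in $H_1$. Cut a rational run from an initial marking $u$ after its last test, or at its start if it has no test. This shows that a rational run leads from $u$ to $v$ if and only if $u\,(R_1R_0)\,v$.

By Lemma~\ref{lem:definable}, we can compute in polynomial time a support system which says that $u$ is initial, that $u\,(R_1R_0)\,v$, and that $v[q]=0$ for all $q\in Q\setminus\{q_f\}$. By Lemma~\ref{lem:scaling}, the state $q_f$ is universally reachable if and only if this system has a solution with $v[q_f]>0$. Lemma~\ref{lem:lp} decides this in polynomial time. The lower bound follows from Theorem~\ref{thm:known} and the reduction given after it.

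\begin{theorem}\label{thm:synchro-p}
\Synchro{} is \Ptime-complete for protocols with at most one tested counter and any number of untested counters.
\end{theorem}

\end{document}
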